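# Moderation, Segregation and Rotation in Mean-Field Games of Presymptomatic Spread with a Fast Disease Course

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially observed epidemic mean-field game of Olmez et al., extended to a general hidden course of infection. Agents are identical, costs are linear in activity, the activity reward is constant, illness has positive cost, and the disease is fast relative to discounting. We prove that a mixed equilibrium exists. Apart from a boundary case, a single transfer function decides whether a pure one does. If it is strictly positive real, every equilibrium is pure and converges to an explicit square-root law. If it is not positive real, no equilibrium is pure. This happens whenever there is a latent period or recovery can go unnoticed. With unnoticed recovery, all equilibria converge to a second explicit solution: part of the population never isolates, while the rest isolate completely and return one by one.

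## I. INTRODUCTION

Do people with the same risks and the same information respond to an epidemic in the same way? Many game-theoretic models are solved on the premise that they do. A representative agent follows a feedback law, and that law generates the epidemic. For an agent who cannot observe her own infection, Olmez et al. [1] derived the forward-backward equations of the resulting mean-field game (MFG). They left open both the analysis of these equations and the effect of recovery without symptoms. The sequel [2] adds that transition and treats a single agent in a stationary environment.

Hidden infection links an agent's present decision to her past activity in three ways: (i) recent activity may have made her infectious, which favors isolation; (ii) very recent activity can only have produced a latent infection, which favors staying out a little longer; and (iii) earlier activity may have made her immune, which favors staying out for good. The model in [1] contains only the first effect.

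This paper treats all three, in the regime where the disease is fast and the activity reward is constant. The effects are summarized by a transfer function $\hat K$, and there are three conclusions, each valid for every equilibrium. Below, $R$ is the presymptomatic reproduction number and $s_t$ is the susceptible fraction.

**Moderation:** If $\hat K$ is strictly positive real, as in [1], all agents act alike. In the limit their activity is $(Rs_t)^{-1/2}$, and the epidemic curve is explicit.

**Segregation:** If recovery goes unnoticed with any fixed positive probability, no equilibrium has all agents acting alike. In the limit, a fraction $1/R$ never isolates, and each remaining agent isolates completely until her own release time. The curve is again explicit. The epidemic lasts longer than it would if recovery were observed, by an amount that does not vanish with that probability.

**Rotation:** If every infection leads to symptoms but $\hat K$ is not positive real, for example because of a latent period, agents again cannot all act alike. If also $\hat K(0)>0$, they keep changing their activity on the time scale of the disease.

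Contact-rate MFGs for epidemics appear in [3], and equilibria that hold the effective reproduction number near one appear in [4], [5]. Hidden health status is studied in [6]–[9]. Among these, [7] examines the value of immunity tests, and [8] proves uniqueness in an endemic model whose reward does not depend on the activity of others. Closest to our work is [10], which proves existence in an SIR game with uncertain status and finds equilibria in which identical players behave differently. The fatalism behind segregation goes back to Kremer [11]. Alternating quarantine was proposed as a policy in [12], and frequency-domain tests of optimality are classical [13], [14]. What is new here is a criterion for the existence of a pure equilibrium under a general disease course, together with the explicit limit of all equilibria in the first two regimes.

Sec. II formulates the problem. Sec. III treats a single agent, and Sec. IV the game. All proofs of the propositions and theorems are in the Appendix.

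## II. PROBLEM FORMULATION: MODELING

### A. Model for a single agent

**Dynamics:** A susceptible agent with activity $u_t\in[0,1]$ is infected at rate $b_tu_t$. Here $b_t=\lambda^{\rm SA}\beta_t$, and $\beta_t$ is the total activity of infectious agents. An infection acquired at time $\tau$ has age $x=(t-\tau)/\varepsilon$ at time $t$, where $\varepsilon$ is the mean time spent infectious without symptoms. The hidden course is described by

$$g(x)=\mathsf P(\text{no symptoms by age }x),\qquad k(x)=\mathsf P(\text{infectious at age }x\text{, no symptoms yet}).$$

The probability of never showing symptoms is $p=g(\infty)\in[0,1)$.

**Assumption 1.** The functions $0\le k\le g\le1$ are $C^2$, with $g(0)=1$, $\int_0^\infty k=1$ and $k>0$ on $(0,\infty)$. For some $\theta>0$, the functions $k$ and $g-p$ and their first two derivatives are $O(e^{-\theta x})$.

This covers finite hidden Markov chains whose infectious states are reachable and transient. In [1], $k=g=e^{-x}$ and $\lambda^{\rm AI}=1/\varepsilon$.

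**Information structure:** An agent observes only her symptoms. Until they appear, her strategy is therefore a deterministic *schedule* $u\in\mathcal U:=L^\infty([0,\infty);[0,1])$. She is infected at time $0$ with probability $\eta$. Her exposure, her probability of being susceptible, and the law of her infection time are

$$\Lambda_t=\int_0^tb_\tau u_\tau\,d\tau,\qquad S_t=(1-\eta)e^{-\Lambda_t},\qquad Q(d\tau)=\eta\,\delta_0(d\tau)+b_\tau u_\tau S_\tau\,d\tau .$$

We set $S_t=1$ for $t<0$. The probabilities of being infectious without symptoms, and of having had no symptoms, are

$$a_t=\int_{[0,t]}k\big(\tfrac{t-\tau}\varepsilon\big)Q(d\tau),\qquad n_t=S_t+\int_{[0,t]}g\big(\tfrac{t-\tau}\varepsilon\big)Q(d\tau).$$

**Optimal control objective:** Activity earns a reward $\alpha u$ and, while the agent is infectious, incurs an altruistic cost $u$. The discount rate is $\gamma>0$. As in [1, Sec. IV-C] and [2], $\alpha\in(0,1)$ is constant. A symptomatic agent then isolates, and has a constant value $\bar\phi(\mathbf i)$. An agent who has recovered unknowingly continues to earn $\alpha u$, whereas in [2] her cost stops at recovery.

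With $\ell:=\gamma\bar\phi(\mathbf i)$, the expected cost is $\bar\phi(\mathbf i)+\mathsf J(u;b)$, where

$$\mathsf J(u;b)=\int_0^\infty e^{-\gamma t}\big[u_ta_t-(\alpha u_t+\ell)n_t\big]dt. \tag{1}$$

**Assumption 2.** The value $\bar\phi(\mathbf i)$ is positive, as in [1], and $\lambda^{\rm SA}=R/\varepsilon$ with $R>1$. The data $k,g,R,\alpha,\gamma,\ell$ stay fixed as $\varepsilon\to0$. The seed satisfies $0<\eta\le\varepsilon$ and $\varepsilon\log\eta\to0$.

This is the regime of large $\lambda^{\rm AI}$ considered in [1], with the reproduction number held fixed.

### B. Model for the mean-field

With the weak* topology, $\mathcal U$ is a compact metrizable space. A population is a probability measure $m$ on $\mathcal U$, and $\mathsf E$ denotes the population average. We fix a jointly measurable version of $(t,u)\mapsto u_t$. With $y_t:=Ra_t/\varepsilon$, consistency requires

$$b_t=\mathsf E[u_ty_t]\quad\text{for a.e. }t. \tag{2}$$

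The susceptible fraction is $s_t=\mathsf E[S_t]$.

### C. Mean-field game problem

**Definition 1.** A *mean-field equilibrium* (MFE) is a pair $(b,m)$, with $b\ge0$ locally integrable, such that (2) holds and $m$ is concentrated on minimizers of $\mathsf J(\cdot\,;b)$. It is *pure* if $m$ is a point mass.

Agents who share a prior and a deterministic feedback law follow the same schedule. The equilibria defined in [1] therefore correspond to the pure ones.

**Notation:** Set

$$K=k-\alpha g,\qquad \hat K(z)=\int_0^\infty e^{-zx}K(x)\,dx .$$

Thus $K(x)$ is the expected net cost of planning to be active at age $x$ of an infection. We call $\hat K$ *strictly positive real* (SPR) if $p=0$ and, for some $\delta>0$,

$$\operatorname{Re}\hat K(i\omega)\ge\frac{\delta}{1+\omega^2}\qquad\text{for all real }\omega .$$

The letters $c,C$ denote positive constants that do not depend on $\varepsilon$, $b$ or $u$.

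## III. OPTIMALITY EQUATIONS: SINGLE AGENT

For a schedule $u$, define

$$
\begin{aligned}
f_t&=\frac1{S_t}\int_{[0,t]}K\big(\tfrac{t-\tau}\varepsilon\big)Q(d\tau),\\
P_t&=\int_t^\infty e^{-\gamma(\tau-t)}\Big[u_\tau K\big(\tfrac{\tau-t}\varepsilon\big)-\ell g\big(\tfrac{\tau-t}\varepsilon\big)\Big]d\tau,\\
W_t&=\int_t^\infty e^{-\gamma(\tau-t)}\frac{S_\tau}{S_t}\big[b_\tau u_\tau P_\tau-\alpha u_\tau-\ell\big]d\tau .
\end{aligned}
$$

Here $P$ and $W$ are the costs-to-go of a newly infected agent and of a susceptible agent. Put

$$w=P-W,\qquad \rho=\frac{\alpha-f}{w}.$$

The *reservation level* $\rho_t$ is the time-varying counterpart of $\lambda^{\rm SA}\beta^{\rm crit}$ in [1].

**Proposition 1.** There is a constant $\bar b$ such that the following hold for all small $\varepsilon$ and all $b\ge0$ with $\int b\le R+1$.

1) For schedules $u$ and $\tilde u=u+v$, with tildes marking quantities of $\tilde u$,
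$$\mathsf J(\tilde u;b)-\mathsf J(u;b)=\int_0^\infty e^{-\gamma t}\tilde S_tv_t\big[w_t(b_t-\rho_t)+\tilde f_t-f_t\big]dt. \tag{3}$$

2) Every schedule has $c\le w\le C$ and $\rho\le\bar b$. Every minimizer satisfies, a.e.,
$$u_t=1\ \text{ if }b_t<\rho_t,\qquad u_t=0\ \text{ if }b_t>\rho_t. \tag{4}$$

3) If also $b\le\bar b+1$, then $\rho\ge c$, $y\le C$, $|\dot\rho|\le C$ and $|\dot y|\le C/\varepsilon$. With $n^\circ=p+(1-p)S$,
$$
\begin{aligned}
\mathsf J&=-\int_0^\infty e^{-\gamma t}(\alpha u_t+\ell)n_t^\circ\,dt+O(\varepsilon),\\
\rho_t&=\frac{\alpha n_t^\circ}{(1-p)\int_t^\infty e^{-\gamma(\tau-t)}(\alpha u_\tau+\ell)S_\tau\,d\tau}+O(\varepsilon).
\end{aligned}\tag{5}
$$

**Proposition 2.** Suppose $\hat K$ is SPR. For all small $\varepsilon$, and all $b$ with $0\le b\le\bar b+1$ and $\int b\le R+1$, the minimizer of $\mathsf J(\cdot\,;b)$ is unique.

## IV. PARTIALLY OBSERVED MEAN-FIELD GAME

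### A. Existence and final size

**Theorem 1.** Under Assumptions 1 and 2, an MFE exists for all small $\varepsilon$. For every choice of equilibria, $s^\varepsilon_\infty\to1/R$ as $\varepsilon\to0$.

### B. The three regimes

The limit curves are built from one scalar equation. Let

$$\mu=\frac{\alpha}{(1-p)(\alpha+\ell)},\qquad B(q)=\gamma\mu\Big(1+\int_0^qe^{(1-1/\mu)x}dx\Big).$$

Given $q_0>0$, let $q$ solve

$$\dot q_t=-B(q_t)\quad\text{on }[0,T],\qquad T=\int_0^{q_0}\frac{dq}{B(q)}, \tag{6}$$

and set $q_t=0$ for $t\ge T$.

**Theorem 2.** Under Assumptions 1 and 2, let $(b^\varepsilon,m^\varepsilon)$ be any equilibria, with $\varepsilon\to0$.

1) **Moderation.** Suppose $\hat K$ is SPR. For all small $\varepsilon$, every MFE is pure. With $q_0=2(\sqrt R-1)$,
$$Rs^\varepsilon_t\to(1+q_t/2)^2\ \text{ uniformly},\qquad u^\varepsilon_t\to(1+q_t/2)^{-1}\ \text{ in }L^1_{\rm loc}.$$

2) **Segregation.** Suppose $p>0$. For all small $\varepsilon$, no MFE is pure. With $q_0=R-1$,
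$$Rs^\varepsilon_t\to1+q_t\ \text{ uniformly}.$$
The schedules converge in law, in $L^1_{\rm loc}$, to $1_{\{t>\sigma\}}$. The release time $\sigma\in[0,T]$ satisfies $\mathsf P(\sigma>t)=q_t/R$, and in particular $\mathsf P(\sigma=0)=1/R$.

3) **Rotation.** Suppose $p=0$ and $\operatorname{Re}\hat K(i\omega)<0$ for some $\omega$. For all small $\varepsilon$, no MFE is pure. If also $\hat K(0)>0$, then whenever $0<t_1<t_2$ and $\liminf Rs^\varepsilon_{t_2}>1$,
$$\liminf_{\varepsilon\to0}\ \varepsilon\,\mathsf E\big[\mathrm{TV}(u^\varepsilon;[t_1,t_2])\big]>0,$$
where $\mathrm{TV}$ is the essential total variation.

In parts 1 and 2, $b^\varepsilon_t\to B(q_t)1_{\{t<T\}}$ in $L^2(0,\infty)$, and each agent's expected cost tends to $-(\alpha/\gamma)e^{-\gamma T}$.

**Remark 1.** When $p>0$, $\hat K$ has a pole at the origin with residue $-\alpha p<0$. Parts 2 and 3 thus cover all the ways in which $\hat K$ can fail to be positive real. For small $\varepsilon$, positive realness is necessary for a pure MFE, and strict positive realness is sufficient.

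### C. Some special cases

**Case 1. No latency and no unnoticed recovery:** Here $k=g$ is the survival function of the presymptomatic period $\Theta$, and

$$\operatorname{Re}\hat K(i\omega)=(1-\alpha)\,\frac{\mathsf E\sin(\omega\Theta)}{\omega}.$$

For the exponential period of [1], this equals $(1-\alpha)/(1+\omega^2)$, and part 1 applies. For an Erlang period with $j\ge3$ stages, the argument $j\arctan(\omega/j)$ of $\mathsf Ee^{i\omega\Theta}$ crosses $\pi$. Since $\hat K(0)=1-\alpha>0$, both conclusions of part 3 apply.

**Case 2. A latent period:** If $p=0$ and $k(0)=0$, Fourier inversion gives

$$\frac1\pi\int_{\mathbb R}\operatorname{Re}\hat K(i\omega)\,d\omega=K(0)=-\alpha<0 .$$

Hence no MFE is pure for small $\varepsilon$. Adding a latent stage of mean duration $d\varepsilon$ to [1] gives $\hat K(0)=1-\alpha(1+d)$. Rotation then occurs for every $0<d<(1-\alpha)/\alpha$.

**Case 3. The transition $\mathbf a\to\mathbf r$:** Let a fraction $p>0$ of infections in [1] end without symptoms, so that $k=e^{-x}$ and $g=p+(1-p)e^{-x}$. Part 2 applies.

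Now suppose instead that such a recovery is observed at once, after which the agent is fully active. This is the exponential model of Case 1, with $\ell$ replaced by $\ell'=(1-p)\ell-p\alpha$. If $\ell'>0$, part 1 applies with the same $\mu$, because $\alpha+\ell'=(1-p)(\alpha+\ell)$. The limiting durations therefore differ by

$$T_{\rm hidden}-T_{\rm observed}=\int_{2(\sqrt R-1)}^{R-1}\frac{dq}{B(q)}>0 .$$

In the limit, observing recovery leaves the final size unchanged, shortens the epidemic, and lowers every agent's cost. The gap stays positive as $p\downarrow0$, with $\varepsilon\to0$ taken first. As $\ell\to\infty$, the ratio of the two durations tends to $(\sqrt R+1)/2$.

## V. CONCLUSIONS AND DIRECTIONS FOR FUTURE WORK

For a fast disease and a constant reward, the game of [1] has a representative-agent solution with an explicit limit. That solution depends on the exponential form of the hidden course. A latent stage or unnoticed recovery removes it, and one must then solve for a distribution over schedules.

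We have not treated transfer functions that are positive real but not strictly so, or rewards that depend on aggregate activity. In the rotation regime, we have not determined the limit curve or shown that schedules are periodic.

## APPENDIX

### A. Proof of Prop. 1

**Proof of Part 1):** By (1) and Fubini's theorem,

$$\mathsf J(\tilde u;b)=\eta P_0+\int_0^\infty e^{-\gamma t}\tilde S\,[v\tilde f+b\tilde uP-\alpha\tilde u-\ell]\,dt .$$

Since $\dot W=\gamma W+\alpha u+\ell-buw$, integrating the derivative of $e^{-\gamma t}\tilde SW$ gives

$$S_0W_0=\int_0^\infty e^{-\gamma t}\tilde S\,[b\tilde uW+buw-\alpha u-\ell]\,dt .$$

Subtracting,

$$\mathsf J(\tilde u;b)-\eta P_0-S_0W_0=\int_0^\infty e^{-\gamma t}\tilde Sv\,[bw-\alpha+\tilde f]\,dt .$$

The choice $v=0$ shows that $\mathsf J(u;b)=\eta P_0+S_0W_0$. This proves (3), because $w(b-\rho)=bw-\alpha+f$. The calculation uses only the boundedness of $k$ and $g$.

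**Proof of Part 2):** Let

$$G_t=\int_t^\infty e^{-\gamma(\tau-t)}(\alpha u_\tau+\ell)\,d\tau,\qquad H_t=\int_t^\infty e^{-\gamma(\tau-t)}(\alpha u_\tau+\ell)S_\tau\,d\tau .$$

Assumption 1 gives $P=-pG+O(\varepsilon)$. Insert this into $W$, use $buS=-\dot S$, and integrate by parts. The result is

$$SW=-pSG-(1-p)H+O(\varepsilon),\qquad Sw=(1-p)H+O(\varepsilon). \tag{7}$$

Since $S\ge c$ and $\ell>0$, we obtain $c\le w\le C$. Also $\rho=(\alpha n-a)/(Sw)\le\alpha/(Sw)$, which gives $\bar b$.

For (4), take $v=\kappa(u'-u)$ in (3), with $u'\in\mathcal U$ arbitrary and $\kappa\downarrow0$. Since $\tilde f-f=O(\kappa)$, a minimizer satisfies $\int e^{-\gamma t}Sw(u'-u)(b-\rho)\,dt\ge0$.

**Proof of Part 3):** Now $Q$ consists of a bounded density and an atom of mass at most $\varepsilon$. Hence $y\le C$ and

$$f=-\alpha p\,(1-S)/S+O(\varepsilon).$$

Together with (7), this yields (5) and $\rho\ge c$. Differentiating the definitions shows that $\dot a,\dot f,\dot P,\dot W$ are $O(1)$, because $k'$ and $g'$ are bounded and integrable. The bounds on $\dot\rho$ and $\dot y$ follow. ∎

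### B. Proof of Prop. 2

The cost is continuous on $\mathcal U$, so a minimizer $u$ exists. Let $\tilde u=u+v$ be any schedule. Put $r=\tilde S/S$, so that $r=1$ for $t\le0$ and $bv=-\dot r/r$.

**Step 1:** Substituting $v=bv/\rho-v(b-\rho)/\rho$ in the last term of (3) gives

$$\mathsf J(\tilde u;b)-\mathsf J(u;b)=\int_0^\infty e^{-\gamma t}\tilde S\,v(b-\rho)\Big[w-\frac{\tilde f-f}\rho\Big]dt+\mathcal Q, \tag{8}$$

where

$$\mathcal Q=-\int_0^\infty e^{-\gamma t}\,\frac{\dot r}{r\rho}\,\tilde S(\tilde f-f)\,dt .$$

By (4), $v(b-\rho)\ge0$. The bracket in (8) is positive, since $f$ and $\tilde f$ are $O(\varepsilon)$ when $p=0$.

**Step 2:** Since $K(\infty)=0$, we have $S_tf_t=-\int_0^\infty K'(x)(S_{t-\varepsilon x}-S_t)\,dx$. Therefore

$$\tilde S_t(\tilde f_t-f_t)=-\int_0^\infty K'(x)\,S_{t-\varepsilon x}\,(r_{t-\varepsilon x}-r_t)\,dx. \tag{9}$$

Regard all quantities as functions of $x=t/\varepsilon$. Put $\Omega=e^{-\gamma t}S/(r\rho)$ and $h=\Omega^{1/2}\,dr/dx\in L^2(0,\infty)$. Then (9) gives

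$$\mathcal Q=\iint_{0<x'<x}h(x)h(x')L(x,x')\,dx'dx,$$

$$L(x,x')=-\Big(\frac{\Omega(x)}{\Omega(x')}\Big)^{1/2}\int_{-\infty}^{x'}K'(x-x'')\frac{S(x'')}{S(x)}\,dx'' .$$

By Prop. 1, $\log\Omega$ and $\log S$ have slope $O(\varepsilon)$ in $x$. The jump of $\log S$ at $0$ is also $O(\varepsilon)$. Set $\Delta(x,x')=L(x,x')-K(x-x')$. Differentiating $L$ and using the decay of $K,K',K''$, we find

$$|\Delta|+|\partial_x\Delta|+|\partial_{x'}\Delta|+|\partial_x\partial_{x'}\Delta|\le C\varepsilon\,e^{-\theta(x-x')/2}. \tag{10}$$

**Step 3:** Let $\psi$ solve $\psi'+\psi=h$ with $\psi(0)=0$. Let $\hat h$ be the Fourier transform of $h$. By Plancherel's theorem and SPR,

$$\iint_{x'<x}h(x)h(x')K(x-x')=\frac1{2\pi}\int\operatorname{Re}\hat K(i\omega)\,|\hat h(\omega)|^2d\omega\ge\delta\|\psi\|_2^2 .$$

Put $\Phi(x)=\int_0^x(\Delta-\partial_{x'}\Delta)(x,x')\psi(x')\,dx'$. One integration by parts in each variable gives

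$$\iint_{x'<x}h(x)h(x')\Delta=\int\psi^2\Big[\Delta(x,x)-\tfrac12\tfrac d{dx}\Delta(x,x)\Big]dx+\int\psi\,(\Phi-\Phi')\,dx .$$

By (10) and Young's inequality, this is at most $C\varepsilon\|\psi\|_2^2$ in absolute value. For small $\varepsilon$ we conclude that $\mathcal Q\ge0$, with equality only if $bv=0$.

If $\tilde u$ is also a minimizer, both terms in (8) vanish. Then $bv=0$ and $(b-\rho)v=0$, so $v=0$. ∎

### C. Proof of Theorem 1: Existence

Fix a small $\varepsilon$. Take $b$ as in part 3 of Prop. 1 and any population $m$. Define the interval

$$\Gamma_t(\nu)=\Big[\mathsf E[y_t1_{\{\rho_t>\nu\}}],\ \mathsf E[y_t1_{\{\rho_t\ge\nu\}}]\Big].$$

By monotonicity in $\nu$, there is a unique $b^*_t\in\Gamma_t(b^*_t)$. It satisfies $0\le b^*\le\bar b$ and $\int b^*\le\mathsf E\int y\le R$.

Suppose $\rho$ and $y$ change by at most $d$ between times $t$ and $t'$, for every schedule. If $b^*_{t'}>b^*_t+d$, then $\rho_{t'}\ge b^*_{t'}$ implies $\rho_t>b^*_t$. This gives the contradiction

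$$b^*_{t'}\le\mathsf E[(y_t+d)1_{\{\rho_t>b^*_t\}}]\le b^*_t+d .$$

Hence $b^*$ is Lipschitz, with a constant $L_0=C/\varepsilon$ that does not depend on $(b,m)$.

Let $\mathcal B$ be the set of $(L_0+1)$-Lipschitz functions with $0\le b\le\bar b+1$ and $\int b\le R+1$. It is convex, and compact for locally uniform convergence. Given $(b,m)$, put $\hat b=\mathsf E[uy]$. Assign to $(b,m)$ all pairs $(b',m')$ such that:

- $b'$ maximizes $\int e^{-t}b'(\hat b-b)\,dt$ over $\mathcal B$;
- $m'$ is concentrated on minimizers of $\mathsf J(\cdot\,;b)$.

The paths $S,a,n$ depend continuously on $(u,b)$, locally uniformly in time. Both objectives are thus jointly continuous, and the correspondence has a closed graph and nonempty convex values. On a nonempty compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point [15].

At the fixed point, (4) gives $\hat b_t\in\Gamma_t(b_t)$ a.e. So $\hat b\ge b^*$ where $b<b^*$, and $\hat b\le b^*$ where $b>b^*$. Comparing $b$ with the competitor $b^*\in\mathcal B$,

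$$0\ge\int e^{-t}(b^*-b)(\hat b-b)\,dt\ge\int e^{-t}(b^*-b)^2dt .$$

Thus $b=b^*$, and every constraint defining $\mathcal B$, other than $b\ge0$, is slack. Small compactly supported Lipschitz perturbations now show that $\hat b\le b$ a.e., with equality where $b>0$. Since $\hat b\ge0$, we have $\hat b=b$, which is (2). ∎

In *any* MFE, (2) gives $\int b\le R$. Then (4) gives $b\le\bar b$ and $b=b^*$ a.e. We use this continuous version from now on.

### D. Proof of Theorem 1: The limit $\varepsilon\to0$

Write $(k\star h)_t=\int_0^{t/\varepsilon}k(x)h_{t-\varepsilon x}\,dx$. Inequalities between functions of time are meant a.e.

**Lemma 1.** Let $0\le h^\varepsilon\le C$ on $[0,\infty)$. Fix $\nu>0$ and $0\le t_1<t_1'<t_2$.

(i) Suppose $h^\varepsilon\le\max(\nu,\kappa\,k\star h^\varepsilon)$ on $[t_1,t_2]$, with $\kappa<1$. Then $h^\varepsilon\le\nu$ on $[t_1',t_2]$ for small $\varepsilon$.

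(ii) Suppose $h^\varepsilon\ge\min(\nu,\kappa\,k\star h^\varepsilon)$ on $[t_1,t_2]$, with $\kappa>1$. Suppose also that $h^\varepsilon\ge e^{-o(1/\varepsilon)}$ on $[t_1+\varepsilon,t_1+L\varepsilon]$ for each fixed $L$. Then $h^\varepsilon\ge\nu$ on $[t_1',t_2]$ for small $\varepsilon$.

*Proof.* (i) Choose $L$ with $C\int_L^\infty k<(1-\kappa)\nu$. The suprema $M_j$ of $h^\varepsilon$ over $[t_1+jL\varepsilon,t_2]$ satisfy $M_{j+1}\le\max(\nu,\kappa M_j+C\int_L^\infty k)$. So $M_j\le\nu$ after a bounded number of steps.

(ii) Choose $0<x_0<L$ with $\kappa':=\kappa\int_{x_0}^Lk>1$. Suppose $h^\varepsilon\ge d$ on a window of length $L\varepsilon$, where $d\le\nu$. Advancing in steps of $x_0\varepsilon$ shows that $h^\varepsilon\ge\min(\nu,\kappa'd)$ from the end of that window to $t_2$. The level $\nu$ is reached after $o(1/\varepsilon)$ windows. ∎

Take any sequence of equilibria with $\varepsilon\to0$. By Prop. 1, the triples $(u^\varepsilon,\Lambda^\varepsilon,\rho^\varepsilon)$ lie in a fixed compact metric space. Pass to a subsequence and use Skorokhod's representation. We may then assume that they converge almost surely to $(u,\Lambda,\rho)$, weak* in the first entry and locally uniformly in the others.

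Set $S=e^{-\Lambda}$, $s=\mathsf E S$ and $T=\inf\{t:Rs_t\le1\}>0$. We will use

$$y^\varepsilon_t=\frac{R\eta}\varepsilon k(t/\varepsilon)+R\,\big(k\star(b^\varepsilon u^\varepsilon S^\varepsilon)\big)_t\le RS^\varepsilon_t\,(k\star b^\varepsilon)_t+C\varepsilon. \tag{11}$$

The inequality holds for $t$ bounded away from $0$ and $\varepsilon$ small, because $S^\varepsilon$ is uniformly Lipschitz.

**Step 1 (before $T$):** Let $i^\varepsilon=-R\dot s^\varepsilon=Rb^\varepsilon\mathsf E[u^\varepsilon S^\varepsilon]$. Since $y^\varepsilon\le CS^\varepsilon$, (2) gives

$$i^\varepsilon\ge c\,(b^\varepsilon)^2. \tag{12}$$

If $b^\varepsilon_t$ is below the uniform lower bound on $\rho^\varepsilon$, everyone is active and $i^\varepsilon_t=Rs^\varepsilon_t\,\mathsf Ey^\varepsilon_t$. Otherwise (12) gives $i^\varepsilon_t\ge c_1$, a fixed constant. On $[0,T']$ with $T'<T$, we therefore have, for some $\kappa>1$,

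$$i^\varepsilon_t\ge\min\Big(c_1,\ \kappa\Big[\frac{R\eta}\varepsilon k(t/\varepsilon)+(k\star i^\varepsilon)_t\Big]\Big).$$

Lemma 1(ii) applies, because $\varepsilon\log\eta\to0$. For small $\varepsilon$, it gives

$$Rb^\varepsilon\ge i^\varepsilon\ge c_1\quad\text{on each compact subinterval of }(0,T). \tag{13}$$

In particular, $T<\infty$.

**Step 2 (after $T$):** Separating infections before and after time $t$,

$$\int_t^\infty b^\varepsilon\le\mathsf E\int_t^\infty y^\varepsilon\le C\varepsilon+Rs^\varepsilon_t\int_t^\infty b^\varepsilon .$$

So once $Rs^\varepsilon$ reaches $1-d$, it can fall by at most $C\varepsilon/d$ more. Hence $s=1/R$ on $[T,\infty)$, and $s^\varepsilon\to s$ uniformly on $[0,\infty)$. As the sequence was arbitrary, this completes the proof of Theorem 1. By (12), we also have $b^\varepsilon\to0$ in $L^2(T,\infty)$.

The remaining steps prepare for Theorem 2.

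**Step 3 (local bounds on $b^\varepsilon$):** For $t<T$, define

$$N_t(\nu)=R\,\mathsf E[S_t1_{\{\rho_t\ge\nu\}}],\qquad b_t^-=\sup\{\nu:N_t(\nu)>1\},\qquad b_t^+=\sup\{\nu:N_t(\nu)\ge1\}.$$

Then $c\le b^-\le b^+\le\bar b$. Fix $t_0\in(0,T)$ and levels $0<\nu_1<b^-_{t_0}$ and $\nu_2>b^+_{t_0}$. We claim that, in a neighborhood of $t_0$ and for small $\varepsilon$,

$$\nu_1^2/\nu_2\le b^\varepsilon_t\le\nu_2. \tag{14}$$

The neighborhood may shrink finitely many times during the argument.

*Upper bound.* By Fatou's lemma, $R\,\mathsf E[S^\varepsilon_t1_{\{\rho^\varepsilon_t\ge\nu_2\}}]\le\kappa<1$ near $t_0$. When $b^\varepsilon_t>\nu_2$, only the agents counted here can be active. Then (11) gives $b^\varepsilon_t\le\kappa(k\star b^\varepsilon)_t+C\varepsilon$. Since $b^\varepsilon_t>\nu_2$, the error term can be absorbed by slightly increasing $\kappa$. Lemma 1(i) gives the upper bound.

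*Lower bound.* Choose $\nu\in(\nu_1,b^-_{t_0})$, and then $\nu_0$ with

$$\nu_1^2/\nu_2<\nu_0<\min(\nu_1,\nu^2/\nu_2).$$

Let $D=\{\rho^\varepsilon_{t_0}>(\nu_1+\nu)/2\}$. Near $t_0$, the Lipschitz bound on $\rho^\varepsilon$ and Fatou's lemma give

$$\{\rho^\varepsilon_t>\nu\}\subset D\subset\{\rho^\varepsilon_t>\nu_1\},\qquad R\,\mathsf E[S^\varepsilon_t1_{\{\rho^\varepsilon_t>\nu\}}]\ge\kappa>1 .$$

Put $h=Rb^\varepsilon\,\mathsf E[u^\varepsilon S^\varepsilon1_D]$. Condition (4) has three consequences.

- If $b^\varepsilon_t\le\nu$, all agents with $\rho^\varepsilon_t>\nu$ are active, so $h_t\ge\kappa b^\varepsilon_t$.
- If $b^\varepsilon_t>\nu$, all active agents belong to $D$. By (11) and the upper bound, $R\,\mathsf E[u^\varepsilon_tS^\varepsilon_t]\ge\nu/\nu_2-o(1)$. So $h_t\ge\nu_0$.
- If $b^\varepsilon_t\le\nu_1$, all of $D$ is active, so $b^\varepsilon_t\ge\mathsf E[y^\varepsilon_t1_D]\ge(k\star h)_t$.

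Together they give $b^\varepsilon\ge\min(\nu_1,k\star h)$ and $h\ge\min(\nu_0,\kappa\,k\star h)$. With (13), they also give $h\ge c$. Lemma 1(ii) yields $h\ge\nu_0$, and hence $b^\varepsilon\ge\nu_0-o(1)$. This proves (14).

**Step 4 ($b^-=b^+$ outside a countable set):** Suppose $b^-_{t_0}<b^+_{t_0}$. Then $N_{t_0}=1$ between these values, so $\rho_{t_0}$ almost surely avoids that open interval. Choose a rational $\nu$ in the interval, and let $D=\{\rho_{t_0}\ge\nu\}$, an event of positive probability.

For $t$ near $t_0$, we have $\{\rho_t\ge\nu\}=D$. Moreover $\{\rho^\varepsilon_t>\nu\}$ differs from $D$ by an event of probability $o(1)$, uniformly in such $t$. Up to this error, all of $D$ is active if $b^\varepsilon_t\le\nu$, and every active agent is in $D$ if $b^\varepsilon_t>\nu$. In both cases (13) gives $b^\varepsilon_t\,\mathsf E[u^\varepsilon_tS^\varepsilon_t1_D]\ge c$.

It follows that $N_t(\nu)=R\,\mathsf E[S_t1_D]$ is strictly decreasing near $t_0$. Thus $t_0$ is an isolated solution of $N_t(\nu)=1$ for some rational $\nu$. There are only countably many such times.

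**Step 5 (the limit game):** By Steps 2–4, $b^\varepsilon\to b:=b^+1_{(0,T)}$ in $L^2(0,\infty)$. Hence $\dot\Lambda=bu$. By (5), almost every $u$ minimizes

$$\mathsf J^\circ(u)=-\int_0^\infty e^{-\gamma t}(\alpha u_t+\ell)n^\circ_t\,dt,$$

and $\rho$ is given by (5) without the error term.

The cost $\mathsf J^\circ$ is (1) with $k\equiv0$, $g\equiv p$ and $\eta=0$. So (3) and (4) hold for it, with $f=-\alpha p(1-S)/S$. Differentiating $z=1/\rho$ and using (4), every minimizer satisfies

$$\dot z=\gamma z-\chi(\Lambda)\Big[\frac\ell\alpha+(1-bz)_+\Big],\qquad \chi(\Lambda)=\frac{(1-p)e^{-\Lambda}}{p+(1-p)e^{-\Lambda}}. \tag{15}$$

Two minimizers obey the comparison principle

$$\chi(\Lambda^1)\le\chi(\Lambda^2)\ \text{ at all times}\quad\Longrightarrow\quad\rho^1\ge\rho^2\ \text{ at all times}. \tag{16}$$

Indeed, wherever $z^2-z^1<0$, (15) gives $\frac d{dt}(z^2-z^1)\le\gamma(z^2-z^1)$. A negative value would therefore contradict the boundedness of $z^1$ and $z^2$.

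Finally, the definition of $b^+$ gives

$$R\,\mathsf E[S_t1_{\{\rho_t>b_t\}}]\le1\le R\,\mathsf E[S_t1_{\{\rho_t\ge b_t\}}],\qquad0<t<T. \tag{17}$$

In the following sections, $q_t:=\int_t^\infty b$. To prove convergence in Theorem 2, it suffices to identify every subsequential limit.

### E. Proof of Theorem 2, Part 2

**Step 1 (no minimizer is indifferent on a set of positive measure):** Let $u$ minimize $\mathsf J^\circ$, and suppose $\{b=\rho\}$ has positive measure. Change $u$ on this set only, and let $\xi=\tilde\Lambda-\Lambda\not\equiv0$. Then $v=z\dot\xi$ and $\tilde S(\tilde f-f)=-\alpha p(1-e^{-\xi})$. By (3) and integration by parts,

$$\mathsf J^\circ(\tilde u)-\mathsf J^\circ(u)=\alpha p\int_0^\infty(\xi-1+e^{-\xi})\,\frac d{dt}(e^{-\gamma t}z)\,dt .$$

This is negative by (15), since $\ell>0$, which is a contradiction. So every minimizer satisfies $b\ne\rho$ and $u=1_{\{\rho>b\}}$ a.e.

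**Step 2 (minimizers are totally ordered):** Let $u^1,u^2$ be minimizers. Define $(u^\vee,u^\wedge)=(u^1,u^2)$ where $\Lambda^1\ge\Lambda^2$, and $(u^\vee,u^\wedge)=(u^2,u^1)$ elsewhere. Their exposures are $\max(\Lambda^1,\Lambda^2)$ and $\min(\Lambda^1,\Lambda^2)$.

The integrand of $\mathsf J^\circ$ depends only on $(t,\Lambda_t,u_t)$, so the sum of the two costs is unchanged. Hence $u^\vee$ and $u^\wedge$ are minimizers. Since $\chi$ is decreasing, (16) and Step 1 give $u^\vee\ge u^\wedge$.

Thus $|\Lambda^1-\Lambda^2|$ is nondecreasing, and $\Lambda^1-\Lambda^2$ never changes sign. By (16), neither does $\rho^1-\rho^2$. Consequently the events $D_t=\{\rho_t>b_t\}$ are totally ordered by inclusion.

**Step 3 (nobody returns to isolation):** By Step 1, Fubini's theorem and (17),

$$R\,\mathsf E[S_t1_{D_t}]=1\quad\text{for a.e. }t\in(0,T). \tag{18}$$

Let $t<t'$ both satisfy (18). If $D_{t'}\subset D_t$, then $0<S_{t'}\le S_t$ forces $\mathsf P(D_t\setminus D_{t'})=0$. Otherwise $D_t\subset D_{t'}$. So almost every schedule is nondecreasing, and equals $1_{\{t>\sigma\}}$ for some $\sigma\in[0,T]$.

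By (18), $\dot s=-b/R$ and $s_t=\mathsf P(\sigma>t)+1/R$. Therefore

$$Rs_t=1+q_t,\qquad q_0=R-1,\qquad \mathsf P(\sigma>t)=q_t/R .$$

**Step 4 (the force of infection):** Since $b\ge c$ on $(0,T)$, the law of $\sigma$ has support $[0,T]$. By continuity, every release time in $[0,T]$ is optimal. Put

$$I_\sigma=\int_\sigma^\infty\exp\Big(-\int_\sigma^t(\gamma+b_\tau)\,d\tau\Big)dt,$$

so that $\dot I=(\gamma+b)I-1$ and $I_T=1/\gamma$. Then

$$\mathsf J^\circ(1_{\{t>\sigma\}})=-\frac\ell\gamma(1-e^{-\gamma\sigma})-(\alpha+\ell)e^{-\gamma\sigma}\Big[\frac p\gamma+(1-p)I_\sigma\Big].$$

The derivative in $\sigma$ is $\alpha e^{-\gamma\sigma}(1-b_\sigma I_\sigma/\mu)$, and it must vanish. So $b=\mu/I$ a.e. on $(0,T)$. For this version of $b$,

$$\frac d{dt}\frac1b=\frac\gamma b+1-\frac1\mu,\qquad b_{T-}=\gamma\mu. \tag{19}$$

Equivalently, $db/dq=\gamma+(1-1/\mu)b$, whose solution is $b=B(q)$. This proves (6). The choice $\sigma=T$ gives the cost $\bar\phi(\mathbf i)+\mathsf J^\circ=-(\alpha/\gamma)e^{-\gamma T}$.

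Weak* convergence to a $\{0,1\}$-valued schedule implies convergence in $L^1_{\rm loc}$. The limit law is not a point mass, so there is no sequence of pure equilibria with $\varepsilon\to0$. ∎

### F. Proof of Theorem 2, Parts 1 and 3

Now $p=0$, so $\chi\equiv1$. By (16), all minimizers of $\mathsf J^\circ$ have the same $\rho$. Hence $b^-=b^+=\rho$ on $(0,T)$, and (14) shows that $b^\varepsilon\to b$ locally uniformly there.

Equation (15) reduces to (19), so again $b=B(q)$. Since $f=0$, (3) shows that $1_{\{t>T\}}$ is a minimizer. The limiting cost is therefore $-(\alpha/\gamma)e^{-\gamma T}$.

Below, $t_\varepsilon\to t_0\in(0,T)$, and $(K*V)(x)=\int_0^\infty K(x')V(x-x')\,dx'$.

**Lemma 2.** If the equilibria are pure, then $u^\varepsilon\to(Rs)^{-1/2}$ locally uniformly on $(0,T)$.

*Proof.* By (2), $u^\varepsilon=b^\varepsilon/y^\varepsilon$. The functions $x\mapsto y^\varepsilon_{t_\varepsilon+\varepsilon x}$ are uniformly Lipschitz, and locally bounded below because $y^\varepsilon\ge b^\varepsilon$. So, along a subsequence, $u^\varepsilon_{t_\varepsilon+\varepsilon x}$ converges locally uniformly to a Lipschitz function $U$ on $\mathbb R$. By the equality in (11),

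$$U\cdot(k*U)=e_0:=1/(Rs_{t_0}).$$

Let $U_+=\sup U$ and $U_-=\inf U\ge e_0$. The equation gives $U_+\le e_0/U_-$ and $U_-\ge e_0/U_+$, so $U_+U_-=e_0$.

Some limit $V$ of translates of $U$ solves the same equation and has $V(0)=U_+$. Then $(k*V)(0)=U_-$. Since $k>0$ and $V\ge U_-$, it follows that $V=U_-$ on $(-\infty,0)$. Continuity at $0$ gives $U_+=U_-=\sqrt{e_0}$. ∎

**Proof of Part 1):** By Prop. 2, every MFE is pure. Lemma 2 and $\dot s=-bus$ give $\frac d{dt}\sqrt{Rs}=-b/2$. Hence $\sqrt{Rs}=1+q/2$ and $q_0=2(\sqrt R-1)$. After $T$, (4) gives $u=1$. ∎

**Lemma 3.** Suppose $\operatorname{Re}\hat K(i\omega_0)<0$. Then no sequence of minimizers of $\mathsf J(\cdot\,;b^\varepsilon)$ can have $u^\varepsilon_{t_\varepsilon+\varepsilon x}$ converge, locally uniformly in $x$, to a constant in $(0,1)$.

*Proof.* Let $V$ be $\cos(\omega_0x)$ times a wide smooth cutoff. By Plancherel's theorem, $\int V\,(K*V)<0$. Given such a sequence, scale $V$ down so that the perturbation $v_t=V((t-t_\varepsilon)/\varepsilon)$ is admissible.

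On the support of $v$, (4) forces $b^\varepsilon=\rho^\varepsilon$. Uniformly in $x$,

$$r_{t_\varepsilon+\varepsilon x}=1-\varepsilon b_{t_0}\int_{-\infty}^xV+o(\varepsilon).$$

By (3) and (9), the cost changes by

$$\varepsilon^2e^{-\gamma t_0}S^\varepsilon_{t_\varepsilon}b_{t_0}\int V\,(K*V)\,dx+o(\varepsilon^2).$$

This is negative for small $\varepsilon$, which contradicts optimality. ∎

**Proof of Part 3):** Since $Rs_{t_0}>1$, Lemmas 2 and 3 exclude any sequence of pure equilibria.

Now let $\hat K(0)>0$. Suppose that $\varepsilon\,\mathsf E[\mathrm{TV}(u^\varepsilon;[t_1,t_2])]\to0$ along a subsequence. The hypothesis on $t_2$ gives $t_2<T$.

Divide $[t_1,t_2]$ into windows of length $L_\varepsilon\varepsilon$, with $L_\varepsilon\to\infty$ sufficiently slowly. On one of these windows the mean variation tends to $0$. We may assume that its center $t_\varepsilon$ converges to some $t_0\in(0,T)$.

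Outside an event of probability $o(1)$, each schedule is then within $o(1)$ of a constant on this window, uniformly over agents. By Lemma 3, these constants are uniformly within $o(1)$ of $\{0,1\}$. If all were near $0$, (2) would give $b_{t_0}=0$. If all were near $1$, it would give $b_{t_0}=Rs_{t_0}b_{t_0}$. Both are impossible. So there are minimizers $u^0$ and $u^1$ with $u^j=j+o(1)$ on the window.

For $|t-t_\varepsilon|\le\varepsilon$, the definitions of $f$ and $P$ give

$$f^1_t-f^0_t=\varepsilon b_{t_0}\hat K(0)+o(\varepsilon),\qquad P^1_t-P^0_t=\varepsilon\hat K(0)+o(\varepsilon).$$

Switching from $u^0$ to $u^1$ at time $t$ changes the cost of $u^0$ by

$$e^{-\gamma t}S^0_t(W^1_t-W^0_t)+\int_t^\infty e^{-\gamma t'}(u^1_{t'}-u^0_{t'})\int_{[0,t]}K\big(\tfrac{t'-\tau}\varepsilon\big)Q^0(d\tau)\,dt' .$$

This change is nonnegative, and its last term is $O(\varepsilon^2)$ by the decay of $K$. Exchanging the two schedules gives the opposite inequality, so $W^1_t-W^0_t=O(\varepsilon^2)$.

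The switching functions $M^j=w^j(b^\varepsilon-\rho^j)=b^\varepsilon(P^j-W^j)-\alpha+f^j$ therefore satisfy

$$M^1_t-M^0_t=2\varepsilon b_{t_0}\hat K(0)+o(\varepsilon)>0 .$$

But $u^1>0$ and $u^0<1$ on the window, so (4) requires $M^1\le0\le M^0$ there. This contradiction completes the proof. ∎
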